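\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{cite,amsthm,amsmath,amssymb,enumerate}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}
\newtheorem{asm}{Assumption}
\newtheorem{defi}{Definition}
\newtheorem{prb}{Problem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}

\begin{document}

\title{Guaranteed throughput of vehicular admission control under time-varying modelling uncertainty}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Vehicular admission control (VAC) protects an urban network by holding vehicles at their origins. If the regional macroscopic fundamental diagrams (MFDs) are unknown but fixed, VAC can serve every demand that fits their lowest possible capacities. This paper shows that this fails when the MFDs vary in time within a relative band $\pm\delta$, and quantifies the loss. Consider a corridor of $\ell$ identical regions fed at one end. For every single-peaked concave Lipschitz MFD and every fixed $\delta>0$, the largest throughput that a causal scheme can guarantee without gridlock is of order $1/\ell$. For a fixed triangular MFD, the guaranteed fraction of capacity is $(1+o(1))/\big(2\E(Z+\delta\sqrt{\ell})_+^2\big)$ as $\delta\to0$, uniformly in $\ell$, where $Z$ is standard normal. Constant admission attains this fraction. It does so on every topology, provided that the MFDs are triangular with a common free-flow slope and the traffic through each region has visited at most $\ell$ regions on average. For arbitrary networks of heterogeneous concave MFDs, one inequality per region is shown to prevent congestion under all rate-limited schemes, starting from light traffic.
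\end{abstract}

\section{Introduction}\label{sec:intro}

\IEEEPARstart{A}{n} urban region that holds too many vehicles discharges fewer of them, and may end in gridlock. The macroscopic fundamental diagram (MFD) describes this effect by relating the outflow of a region to its accumulation \cite{daganzo,gd}. \emph{Perimeter control} counters it by throttling the flows between regions. \emph{Vehicular admission control} (VAC) only decides when trips start, so that travellers wait at their origins \cite{menelaou,rkt}.

Measured MFDs are bands rather than curves. Robust perimeter controllers have been designed for this reason \cite{hs,haddad,zhong}, and the robustness of flow control and input metering in cell networks is studied in \cite{cls,jc}. For VAC, Ramp, Kasis and Timotheou \cite{rkt} proved local stability of passive decentralized schemes on arbitrary connected networks, under gain conditions that do not depend on the network size. Their uncertainty is an unknown but fixed function of density, and they leave dynamic uncertainty for future work.

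An operator needs to know how much demand can be admitted safely when speeds change with weather, signals and incidents. A small change of speed can have a large effect. If vehicles behind travel slightly faster than vehicles ahead, the two groups merge into a platoon. VAC cannot break up this platoon, because its vehicles are already inside the network. The longer the trips, the larger the platoon can become.

\noindent\textbf{Contributions.}\quad This paper studies the model of \cite{rkt} with nonnegative admissions and MFDs that vary arbitrarily in time within a relative band $\pm\delta$. The MFDs are concave, Lipschitz and single-peaked, and vanish at zero and jam accumulation.
\begin{enumerate}[(i)]
\item \emph{Robust VAC does not scale.} On a corridor of $\ell$ identical regions fed at one end, the best gridlock-free throughput is $\Theta(1/\ell)$, for every such MFD and every fixed $\delta>0$. The upper bound covers all causal schemes, including centralized ones that know the current MFDs (Theorem~\ref{thm:main}(i)).
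\item \emph{A sharp law holds for triangular MFDs.} If the free-flow slopes are equal, an explicit fraction of capacity is guaranteed on every topology (Theorem~\ref{thm:tri}). On corridors, feedback asymptotically cannot improve it. For small $\delta$ it is a function of $\delta\sqrt\ell$ alone (Theorem~\ref{thm:main}(ii),(iii)).
\item \emph{A design condition covers heterogeneous networks.} One inequality per region prevents congestion under every rate-limited scheme, starting from light traffic (Theorem~\ref{thm:design}). On corridors its dependence on $\ell$ has the optimal order.
\end{enumerate}
I am not aware of earlier matching bounds on the throughput that VAC can guarantee under dynamic uncertainty.

Several ideas come from elsewhere. Flow envelopes, and their use in cyclic networks by stopping time, are due to Cruz \cite{cruz}. The closest analogue of (i) is the utilization threshold $1/(h-1)$ for delay bounds in $h$-hop packet networks \cite{clb}, which arises from multiplexing. The envelope used here is found by the two-point comparison familiar from parabolic equations \cite{ac}. For triangular MFDs, the worst disturbance solves a point-process control problem of Br\'emaud \cite{bremaud}; see also \cite{edb}, and \cite{qz} for the diffusion analogue. As I recall, its switching times were later obtained in closed form by B.~Defourny. No novelty is claimed for the solution of that problem, which is derived in Lemma~\ref{lem:V} in the form needed here.

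\noindent\textbf{Paper structure.}\quad Section~\ref{sec:prob} sets out the model. Section~\ref{sec:design} gives the design condition, and Section~\ref{sec:main} the throughput limits. Sections~\ref{sec:ex} and~\ref{sec:num} contain examples and numerical values, and Section~\ref{sec:conc} concludes. The longer proofs are in the appendices.

\noindent\textbf{Notation.}\quad Write $x_+=\max(x,0)$ and $[x]_a^b=\max(\min(x,b),a)$. Vector inequalities hold componentwise, and differential relations hold almost everywhere. The variable $Z$ is standard normal, and $\Pi_r$ is Poisson with mean $r$. Convolution of sequences is denoted by $*$.

\section{Problem Formulation}\label{sec:prob}

\subsection{Model description}

Let $x_i$ be the accumulation of region $i$ in a finite set $\mathcal N$. A constant fraction $w_{ij}\ge0$ of its outflow enters region $j\ne i$, and the rest ends its trip. The matrix $W=(w_{ij})$ has zero diagonal, row sums at most one and spectral radius below one. With admitted demand $u_i\ge0$ and outflow $q_i$,
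\begin{equation}\label{eq:model}
\dot x_i=-q_i(t,x_i)+\sum_j w_{ji}\,q_j(t,x_j)+u_i(t),\qquad i\in\mathcal N .
\end{equation}
This is the model of \cite{rkt} written in accumulations, with time-dependent outflows.

\begin{asm}\label{asm:g}
The MFD $g_i:[0,x_i^J]\to\mathbb R_+$ is concave and Lipschitz, vanishes at both endpoints, and has a unique maximum $c_i$ at $n_i$. It is extended by zero beyond $x_i^J$.
\end{asm}

\begin{asm}\label{asm:q}
For a given $\kappa>1$, each $q_i(t,x)$ is measurable in $t$, Lipschitz in $x$ uniformly in $t$, and satisfies $g_i(x)\le q_i(t,x)\le\kappa g_i(x)$.
\end{asm}

Both assumptions hold throughout. Any such family $(q_i)$ is a \emph{realization}, and $q_i=g_i$ is the \emph{nominal} one. Thus $g_i$ is the lower edge of a band of relative half-width
\[
\delta=(\kappa-1)/(\kappa+1).
\]
All losses below are measured against the capacities $c_i$ of this lower edge.

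Region $i$ is \emph{congested} if $x_i>n_i$, and \emph{gridlock} occurs if $x_i$ reaches $x_i^J$. An MFD is \emph{triangular} if it is affine on $[0,n_i]$ and on $[n_i,x_i^J]$. Let $h_i:[0,c_i]\to[0,n_i]$ be the inverse of the increasing branch of $g_i$, and let $L=\max_i g_i'(0)$.

For a demand vector $\lambda\ge0$, define $y_i$, $\ell_i$ and the \emph{load} $\varrho$ by
\begin{equation}\label{eq:y}
y_i=\lambda_i+\sum_jw_{ji}y_j,\qquad
y_i\ell_i=y_i+\sum_jw_{ji}y_j\ell_j,\qquad
\varrho=\max_i\frac{y_i}{c_i}.
\end{equation}
Regions with $y_i=0$ receive no traffic and are deleted. Here $y_i$ is the steady flow through region $i$, and $\ell_i$ is the mean number of regions that this flow has visited, counting repeats and $i$ itself.

\subsection{Problem Statement}

\begin{defi}\label{def:scheme}
A \emph{scheme} for the demand $\lambda$ assigns to each realization a locally integrable input $u\ge0$, with $u_i=0$ wherever $\lambda_i=0$. It must be causal: realizations that agree before time $t$ give inputs that agree before time $t$. The scheme \emph{sustains} $\lambda$ if, for every realization, the solution with $x(0)=0$ avoids gridlock and
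\[
\liminf_{T\to\infty}\frac1T\int_0^Tu_i\,dt\ge\lambda_i,\qquad i\in\mathcal N .
\]
It sustains $\lambda$ \emph{without congestion} if, in addition, no region is ever congested.
\end{defi}

A scheme may therefore use the whole state and the past and present MFDs of all regions.

\begin{prb}\label{prb}
Determine which loads can be sustained, and find decentralized schemes that sustain them.
\end{prb}

\begin{rem}\label{rem:static}
Averaging \eqref{eq:model} under the nominal realization shows that $\varrho\le1$ is necessary. For realizations that do not depend on time it is also sufficient. Indeed, let $\hat x_i\le n_i$ be the least solution of $q_i(x)=y_i$. Under $u=\lambda$, the box $0\le x\le\hat x$ is invariant. Any further loss is therefore caused by variation in time.
\end{rem}

\section{Vehicular admission control schemes design}\label{sec:design}

\subsection{Flow envelopes}

The design rests on a family of bounds on flows that is preserved by splitting, merging and passage through a region. Put $b=(\kappa-1)L$. For $y>0$ and $\sigma\ge0$, define $p=p(y,\sigma)\ge y$ and $\omega$ by
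\begin{equation}\label{eq:env}
p-y-y\ln(p/y)=b\sigma,\qquad
\omega(T;y,\sigma)=\int_0^T\max\{pe^{-br},y\}\,dr .
\end{equation}

\begin{defi}
A flow $f$ has \emph{envelope} $(y,\sigma)$ on $[0,t_1]$ if $\int_s^tf\le\omega(t-s;y,\sigma)$ for all $0\le s\le t\le t_1$.
\end{defi}

Such a flow carries at most $\sigma$ vehicles in excess of the rate $y$, and its peak rate is at most $p$. The region index is omitted in part (ii) below.

\begin{lem}\label{lem:env}
The following hold on any interval $[0,t_1]$.
\begin{enumerate}[(i)]
\item If $f_j$ has envelope $(y_j,\sigma_j)$ and $\alpha_j>0$, then $\sum\alpha_jf_j$ has envelope $(\sum\alpha_jy_j,\sum\alpha_j\sigma_j)$.
\item Let the total inflow of an uncongested region have envelope $(y,\sigma)$, where $y\le c$, and let $x(0)\le h(y/\kappa)$. Put $\Delta=h(y)-h(y/\kappa)$. Then the outflow has envelope $(y,\sigma+\Delta)$, and $g(x)\le p(y,\sigma+\Delta)/\kappa$.
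\end{enumerate}
\end{lem}
\begin{proof}
See Appendix~\ref{app:env}.
\end{proof}

\subsection{Rate-limited admission control schemes}

For a demand with $\varrho\le1$, define $\sigma_i$ by
\begin{equation}\label{eq:sigma}
\sigma_i=\Delta_i+\sum_jw_{ji}\sigma_j,\qquad \Delta_i=h_i(y_i)-h_i(y_i/\kappa).
\end{equation}

\begin{thm}\label{thm:design}
Suppose that $\varrho\le1$ and
\begin{equation}\label{eq:cond}
(\kappa-1)L\,\sigma_i<\kappa c_i-y_i-y_i\ln\frac{\kappa c_i}{y_i},\qquad i\in\mathcal N .
\end{equation}
Consider initial states with $0\le x_i(0)\le h_i(y_i/\kappa)$ for all $i$.
\begin{enumerate}[(i)]
\item For every realization, every input with $0\le u\le\lambda$ and all $t\ge0$,
\[
x_i(t)\le\bar x_i:=h_i\big(p(y_i,\sigma_i)/\kappa\big)<n_i .
\]
In particular, $u=\lambda$ sustains $\lambda$ without congestion.
\item Let the realization have the form $q_i(t,x)=\theta_i(t)g_i(x)$. Let $u_i=k_i(x_i)$, where $k_i$ is Lipschitz and nonincreasing with values in $[0,\lambda_i]$. Then any two solutions from such initial states converge to each other exponentially.
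\end{enumerate}
\end{thm}
\begin{proof}
See Appendix~\ref{app:design}.
\end{proof}

Given $\kappa$ and $L$, a region verifies \eqref{eq:cond} from its own data and the two numbers $w_{ji}y_j$ and $w_{ji}\sigma_j$ of each predecessor.

\begin{cor}\label{cor}
Let $\varrho\le1$ and $\ell_i\le\ell$ for all $i$. Suppose that each $g_i$ has slope at least $L/H$ on $[0,h_i(y_i)]$. Then \eqref{eq:cond} holds whenever
\[
\varrho\le\big(1+(\kappa-1)\sqrt{H\ell}\,\big)^{-2}.
\]
\end{cor}
\begin{proof}
Put $a=(\kappa-1)\sqrt{H\ell}$. Since $\Delta_i\le(\kappa-1)Hy_i/L$, comparing \eqref{eq:sigma} with \eqref{eq:y} gives $b\sigma_i\le a^2y_i$. The ratio $r=\kappa c_i/y_i$ exceeds $(1+a)^2$, so $r-1-\ln r>2a+a^2-2\ln(1+a)\ge a^2$.
\end{proof}

\section{Traffic Network Throughput}\label{sec:main}

This section shows that the dependence on trip length in Corollary~\ref{cor} is unavoidable, and finds its sharp form for triangular MFDs. Define
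\begin{equation}\label{eq:Gamma}
\mu=\frac{\ln\kappa}{\kappa-1},\qquad
\Gamma(\ell)=1+\Big(1-\frac1\kappa\Big)\sum_{k=1}^{\ell-1}\E\Big(1-\frac{\Pi_{k\mu}}k\Big)_+ ,\qquad
\Lambda(\vartheta)=2\,\E\big[(Z+\vartheta)_+^2\big].
\end{equation}
The function $\Gamma$ is interpolated linearly between positive integers.

\begin{thm}\label{thm:tri}
Let all MFDs be triangular with the same free-flow slope $c_i/n_i$. The topology, splits and capacities are arbitrary. If
\begin{equation}\label{eq:tri}
y_i\,\Gamma(\ell_i)\le c_i,\qquad i\in\mathcal N,
\end{equation}
then, from $x(0)=0$, no realization and no input with $0\le u\le\lambda$ causes congestion.
\end{thm}
\begin{proof}
See Appendix~\ref{app:tri}.
\end{proof}

The \emph{corridor} of length $\ell$ consists of regions $1,\dots,\ell$ with the same MFD $g$, with $w_{i,i+1}=1$ for $i<\ell$, and with demand only at region 1. Let $\varrho^J(\ell)$ be the supremum of the loads that some scheme sustains on it. Let $\varrho^C(\ell)$ be the supremum of those sustained without congestion. Then $\varrho^C\le\varrho^J\le1$. The main result follows.

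\begin{thm}\label{thm:main}
The corridor has the following throughput limits.
\begin{enumerate}[(i)]
\item For every $g$ satisfying Assumption~\ref{asm:g} and every $\kappa>1$, there are $C_1,C_2>0$, depending on $g$ and $\kappa$, such that
\[
C_1/\ell\le\varrho^C(\ell)\le\varrho^J(\ell)\le C_2/\ell,\qquad \ell\ge1 .
\]
\item There is an absolute constant $C$ such that, for every triangular $g$, every $\kappa>1$ and every $\ell$,
\[
1\le\Gamma(\ell)\,\varrho^C(\ell)\le1+C\sqrt{\ln\ell/\ell}.
\]
\item For every fixed triangular $g$,
\[
\lim_{\delta\to0}\ \sup_{\ell\ge1}\big|\Lambda(\delta\sqrt\ell)\,\varrho^J(\ell)-1\big|=0 ,
\]
and the same holds for $\varrho^C$.
\end{enumerate}
All lower bounds are attained by constant admission.
\end{thm}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

One has $\Lambda(\vartheta)=1+\sqrt{8/\pi}\,\vartheta+O(\vartheta^2)$ near zero and $\Lambda(\vartheta)\sim2\vartheta^2$ at infinity. For triangular MFDs and small $\delta$, almost all capacity is therefore usable when $\ell\ll\delta^{-2}$. When $\ell\gg\delta^{-2}$, the usable fraction is about $1/(2\delta^2\ell)$. Among the networks of Theorem~\ref{thm:tri} with all $\ell_i\le\ell$, the corridor is asymptotically the worst.

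\begin{rem}
Theorem~\ref{thm:main} does not contradict \cite[Theorem~1]{rkt}. That result is local, concerns fixed uncertainty, and lets every input move in both directions around its equilibrium value. Theorem~\ref{thm:main} shows that its independence of network size cannot extend to a throughput guarantee under dynamic uncertainty and nonnegative inputs.
\end{rem}

\begin{rem}
The upper bounds on $\varrho^C$ remain valid if the scheme may also admit vehicles at regions $2,\dots,\ell$. Appendix~\ref{app:main} uses the absence of these inputs only to ensure $x_i\le n$, and a scheme that avoids congestion ensures this itself. All other steps need only lower bounds on inflows.
\end{rem}

\section{Examples}\label{sec:ex}

\subsection{Saturated proportional control}
The first two schemes of \cite[Section~V]{rkt} have the form $u_i=[u_i^0-\eta_ix_i-\phi_i(x_i)]_0^{u_i^{\max}}$, with $\phi_i$ Lipschitz and nondecreasing. Theorem~\ref{thm:design} applies with $\lambda_i=u_i^{\max}$, for every $\eta_i\ge0$. Its condition restricts the saturation levels and leaves the gains free.

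\subsection{External demand}
Suppose that at most $N_i+\lambda_iT$ trips are requested at region $i$ in any interval of length $T$. Admit them in order, at rate $\lambda_i$ whenever some are waiting and never faster. No traveller then waits longer than $N_i/\lambda_i$ \cite{cruz}. Under the hypotheses of Theorem~\ref{thm:design} or~\ref{thm:tri}, none meets congestion.

\subsection{A moving front}
The disturbance behind Theorem~\ref{thm:main}(ii) does not oscillate. Each region switches at most once, from the lower edge of its band to the upper edge. The switch travels downstream at the logarithmic mean of the two free-flow speeds, as the rear edge of a rain band might.

\subsection{Comparison with perimeter control}
Suppose that each region could also cap its outflow at $y_i$. With $u=\lambda$, its inflow would never exceed $y_i$, and its outflow at $n_i$ would equal $y_i$. Every load $\varrho\le1$ would be served without congestion. On corridors, such actuation therefore improves on all VAC schemes by a factor of order $\ell$.

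\section{Numerical Results}\label{sec:num}

Table~\ref{tab} evaluates the formulas for a triangular corridor; no simulation is involved. By Appendix~\ref{app:tri}, $1/\Gamma(\ell)$ is exactly the largest load that constant admission sustains without congestion. For comparison, $\kappa^{1-\ell}$ is the load certified by noting that each region multiplies the peak flow by at most $\kappa$. With $\delta=0.2$ and five regions, variation in time costs constant admission about a third of the load that fixed uncertainty allows.

\begin{table}[ht]
\centering
\caption{Loads guaranteed by constant admission on a triangular corridor (rounded)}\label{tab}
\begin{tabular}{llcccc}
\hline
 & & $\ell=2$ & $\ell=3$ & $\ell=5$ & $\ell=10$\\ \hline
$\delta=0.1$ & exact value $1/\Gamma(\ell)$ & 0.93 & 0.88 & 0.82 & 0.71\\
 & condition \eqref{eq:cond} & 0.84 & 0.78 & 0.69 & 0.56\\
 & $\kappa^{1-\ell}$ & 0.82 & 0.67 & 0.45 & 0.16\\ \hline
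$\delta=0.2$ & exact value $1/\Gamma(\ell)$ & 0.87 & 0.79 & 0.68 & 0.53\\
 & condition \eqref{eq:cond} & 0.73 & 0.64 & 0.52 & 0.37\\
 & $\kappa^{1-\ell}$ & 0.67 & 0.44 & 0.20 & 0.03\\ \hline
\end{tabular}
\end{table}

\section{Conclusions}\label{sec:conc}

Under time-varying MFD uncertainty, trip length limits what admission control can guarantee. On corridors the limit is of order $1/\ell$, whatever causal scheme is used. For triangular MFDs it follows a sharp law, which constant admission attains asymptotically. A region-by-region condition gives guarantees on heterogeneous networks.

These are worst-case results, for constant splits and a model without spillback. Random fluctuations may be much less harmful. The converse is proved only for corridors. Its constant $C_2$ is very large, and the sharp dependence on $\delta$ for curved MFDs remains open.

\appendices

\section{Proof of Lemma~\ref{lem:env}}\label{app:env}

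\begin{proof}
(i) For $T>0$,
\begin{equation}\label{eq:min}
\omega(T;y,\sigma)=\min_{S\ge T}\ \frac{1-e^{-bT}}{1-e^{-bS}}\,(\sigma+yS).
\end{equation}
To see this, put $T^*=b^{-1}\ln(p/y)$. The derivative of $(\sigma+yS)/(1-e^{-bS})$ has the sign of $y(e^{bS}-1-bS)-b\sigma$. This ratio therefore decreases up to $T^*$, where it equals $p/b$, and increases afterwards. Both sides of \eqref{eq:min} thus equal $p(1-e^{-bT})/b$ for $T\le T^*$ and $\sigma+yT$ for $T\ge T^*$.

A minimum of linear functions of $(y,\sigma)$ is homogeneous and superadditive, which proves (i). Also, $\omega$ is nondecreasing in $\sigma$ and is at most $\sigma+yT$.

(ii) Extend $h$ beyond $c$ with slope $1/L$. Then $h$ is locally absolutely continuous and $h'\ge1/L$. For $x\le n$, the relations $x\le h(r)$ and $g(x)\le r$ are equivalent. Let $\omega$, $p$ and $T^*$ now refer to $(y,\sigma+\Delta)$. Write $f$ and $q$ for the inflow and outflow, and put
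\[
B(T)=\omega(T)+h\big(\omega'(T)/\kappa\big).
\]
For $T<T^*$ we have $\omega''=-b\omega'$, so
\[
B'\le\omega'-\frac{b\,\omega'}{\kappa L}=\frac{\omega'}\kappa .
\]
For $T\ge T^*$ we have $B(T)=\sigma+yT+h(y)$.

First we show that
\begin{equation}\label{eq:B}
x(s)+\int_s^tf\le B(t-s),\qquad 0\le s\le t\le t_1 .
\end{equation}
Fix $t$, let $\phi(s)$ be the left side minus the right side, and write $T=t-s$. Then $\phi(0)\le0$, because $\omega'\ge y$. Moreover $\phi'=-q+B'(T)$. Suppose that $\phi(s)>0$. If $T<T^*$, the bound $\int_s^tf\le\omega(T)$ gives $x(s)>h(\omega'(T)/\kappa)$, so $q\ge\omega'(T)/\kappa\ge B'(T)$. If $T>T^*$, the bound $\int_s^tf\le\sigma+yT$ gives $x(s)>h(y)$, so $q\ge y=B'(T)$. Hence $\phi'\le0$ wherever $\phi>0$, and \eqref{eq:B} follows.

Next fix $s$ and put $\psi(t)=\int_s^tq-\omega(t-s)$, so that $\psi(s)=0$. Where $\psi(t)>0$, inequality \eqref{eq:B} gives
\[
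x(t)=x(s)+\int_s^t(f-q)\le h\big(\omega'(t-s)/\kappa\big).
\]
There $q\le\kappa g(x)\le\omega'(t-s)$, so $\psi'\le0$. Hence $\psi\le0$, which is the claimed envelope. Finally, \eqref{eq:B} with $s=t$ gives $x(t)\le h(p/\kappa)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:design}}\label{app:design}

\begin{proof}
(i) Condition \eqref{eq:cond} says that $p(y_i,\sigma_i)<\kappa c_i$, so $\bar x_i<n_i$. Take a finite interval $[0,t_1]$ on which no region is congested. Let $\hat\sigma_i\ge0$ be the least number such that the outflow of region $i$ has envelope $(y_i,\hat\sigma_i)$ on this interval. It is finite, since the outflow is bounded and $p(y_i,\sigma)\to\infty$ as $\sigma\to\infty$.

If $\lambda_i>0$, the input $u_i$ has envelope $(\lambda_i,0)$. By Lemma~\ref{lem:env}(i), the inflow of region $i$ has envelope $(y_i,\sum_jw_{ji}\hat\sigma_j)$. Lemma~\ref{lem:env}(ii) then gives $\hat\sigma\le\Delta+W^T\hat\sigma$. Since $(I-W^T)^{-1}\ge0$, it follows that $\hat\sigma\le\sigma$. The last claim of Lemma~\ref{lem:env}(ii) now gives $x_i\le\bar x_i$ on $[0,t_1]$. There is therefore no first time at which some $x_i$ reaches $n_i$.

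(ii) This is the standard contraction argument for compartmental systems. By (i), the difference $z$ of two solutions satisfies
\[
\dot z_i=-(a_i+d_i)z_i+\sum_jw_{ji}a_jz_j .
\]
Here $d_i(t)\ge0$, and $a_i(t)\ge a_0>0$ because $g_i$ is concave and $\bar x_i<n_i$. With $v=(I-W)^{-1}\mathbf 1\ge\mathbf 1$,
\[
\frac d{dt}\sum_iv_i|z_i|\le-\sum_ia_i|z_i|\le-\frac{a_0}{\max_iv_i}\sum_iv_i|z_i| .\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:tri}}\label{app:tri}

Put $\nu=\kappa\mu$. Then $\mu<1<\nu$, $\nu-\mu=\ln\kappa$ and $\mu e^{-\mu}=\nu e^{-\nu}$. Let $a_k^*(s)=\nu$ for $s<k$ and $a_k^*(s)=\mu$ for $s\ge k$. With $V_{-1}=0$, define functions $V_k:[0,\infty)\to[0,1]$ by
\begin{equation}\label{eq:V}
\dot V_k=a_k^*(s)\,(V_{k-1}-V_k),\qquad V_0(0)=1,\qquad V_k(0)=0\quad(k\ge1).
\end{equation}
Write $M_k=V_k(k)$.

\begin{lem}\label{lem:V}
These functions have the following properties.
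\begin{enumerate}[(i)]
\item For $k\ge1$, $V_{k-1}-V_k$ is nonnegative on $[0,k]$ and nonpositive on $[k,\infty)$. Moreover, $M_k=V_{k-1}(k)\le M_{k-1}$.
\item For $s\ge k$, $V_k(s)=\Pb(\Pi_{\mu s}=k)+(1-\mu)\Pb(\Pi_{\mu s}<k)$.
\item For $k\ge1$, $M_k=\E(1-\Pi_{k\mu}/k)_+$. The function $\Gamma$ is concave, and $\Gamma(\ell)=\mu\int_0^\infty V_{\ell-1}$ for integers $\ell\ge1$.
\end{enumerate}
\end{lem}

\begin{proof}
Extend $V_k$ by zero to $s<0$. For $0<z<1$, let $G(\tau)=\sum_{k\ge0}z^kV_k(k+\tau)$. This function is bounded, is Lipschitz on each side of $0$, and satisfies $G(0+)-G(0-)=1$. By \eqref{eq:V},
\[
G'(\tau)=a\,\big(zG(\tau+1)-G(\tau)\big),
\]
with $a=\mu$ for $\tau>0$ and $a=\nu$ for $\tau<0$. Let $\varphi\in(0,1)$ solve $\varphi=ze^{\mu(\varphi-1)}$.

On $\tau>0$, the variation of constants formula is a contraction with factor $z$ in the supremum norm. The bounded solution is therefore determined by $G(0+)$, and it is $G(\tau)=G(0+)e^{\mu(\varphi-1)\tau}$.

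On $\tau<0$, multiply the equation by $e^{\gamma\tau}$, where $\gamma=\nu-\mu\varphi>0$, and integrate. Since $\nu ze^{-\gamma}=\mu\varphi$, the integrals over $(-\infty,0)$ cancel. What remains is
\[
G(0-)=\mu\varphi\int_0^1e^{\gamma\tau}G(\tau)\,d\tau
=\mu\varphi\,G(0+)\frac{\kappa-1}{\ln\kappa}=\varphi\,G(0+)=zG(1).
\]
Hence $G(0+)=1/(1-\varphi)$. Comparing coefficients in $G(0-)=zG(1)$ gives $V_k(k)=V_{k-1}(k)$ for $k\ge1$.

(i) Argue by induction on $k$. The function $D=V_{k-1}-V_k$ satisfies $\dot D+a_k^*D=\dot V_{k-1}$. Thus $De^{\int a_k^*}$ is nondecreasing on $[0,k-1]$ and nonincreasing afterwards. It is nonnegative at $0$ and vanishes at $k$, which gives the signs. Since $V_{k-1}$ is nonincreasing after $k-1$, we get $M_k\le M_{k-1}$.

(ii) By Lagrange inversion,
\[
V_k(k+\tau)=[z^k]\frac{e^{\mu\tau(\varphi-1)}}{1-\varphi}
=[t^k]\;e^{\mu(k+\tau)(t-1)}\,\frac{1-\mu t}{1-t},
\]
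which is the stated formula.

(iii) The formula for $M_k$ follows from (ii) and $\E[\Pi_r;\Pi_r\le k]=r\,\Pb(\Pi_r<k)$. Concavity follows from (i). Integrating \eqref{eq:V} over $[0,k]$ and $[k,\infty)$ gives $\int_0^\infty(V_k-V_{k-1})=(1/\mu-1/\nu)M_k$. Sum over $k$ and use $\int_0^\infty V_0=1/\mu$.
\end{proof}

Consider a finite chain of compartments, indexed by their distance $k$ from the last one:
\[
\dot X_k=a_{k+1}(t)X_{k+1}-a_k(t)X_k+f_k(t),\qquad a_k(t)\in[\mu,\nu],\qquad X_k,f_k\ge0 .
\]
For a horizon $s$, Lemma~\ref{lem:V}(i) gives
\begin{equation}\label{eq:dual}
\frac d{dt}\sum_kV_kX_k=\sum_k(a_k-a_k^*)(V_{k-1}-V_k)X_k+\sum_kV_kf_k\le\sum_kV_kf_k ,
\end{equation}
where $V_k$ and $a_k^*$ are evaluated at $s-t$. Equality holds for $a_k(t)=a_k^*(s-t)$. Call these the \emph{focusing rates} for the last compartment and the horizon $s$. At $t=s$, the sum $\sum_kV_kX_k$ equals $X_0(s)$.

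\begin{proof}[Proof of Theorem~\ref{thm:tri}]
Choose the time unit so that the common slope is $\mu$. Suppose that $t_1$ is the first time at which some $x_i$ equals $n_i$. Until then, $q_j=a_j(t)x_j$ with $a_j(t)\in[\mu,\nu]$. Iterating the variation of constants formula gives
\[
x_i(t_1)=\sum_\pi w_\pi X^\pi(t_1).
\]
The sum runs over walks $\pi=(j_1,\dots,j_m=i)$, and $w_\pi$ is the product of the splits along $\pi$. The quantity $X^\pi$ is the content of the last compartment of an initially empty chain with rates $a_{j_1},\dots,a_{j_m}$, fed by $u_{j_1}$.

By \eqref{eq:dual}, $X^\pi(t_1)\le\lambda_{j_1}\int_0^{t_1}V_{m-1}$, and this integral is strictly less than $\Gamma(m)/\mu$. By \eqref{eq:y}, the numbers $\lambda_{j_1}w_\pi/y_i$ form a probability distribution under which $m$ has mean $\ell_i$. Jensen's inequality gives $c_i=\mu x_i(t_1)<y_i\Gamma(\ell_i)$, contradicting \eqref{eq:tri}.
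\end{proof}

On the corridor with constant input $\lambda$, the focusing rates give $\mu x_\ell(s)=\lambda\mu\int_0^sV_{\ell-1}$, unless congestion occurs earlier. Constant admission thus avoids congestion for all realizations exactly when $\lambda\Gamma(\ell)\le c$.

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

The disturbance first waits until the scheme has placed enough vehicles in the corridor. It then gathers some of them into a long platoon, compresses the platoon and releases it into a slow region. Throughout, $\lambda>0$ is the demand at region 1.

\subsection{Waiting and gathering}

\begin{lem}\label{lem:wait}
Let a scheme sustain $\lambda$, and let $\beta_i\ge0$ satisfy $\lambda\sum_i\beta_i>A$. Under the nominal realization, $x_i\le n$ for all $i\ge2$, and there is a time $t_0$ with $\sum_i\beta_ig(x_i(t_0))>A$.
\end{lem}
\begin{proof}
The inflow of a region $i\ge2$ is at most $c=g(n)$, which gives the first claim. As there is no gridlock, $\int_0^Tg(x_i)\ge\int_0^Tu_1-\ell x^J$. Multiply by $\beta_i/T$, sum over $i$ and let $T\to\infty$.
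\end{proof}

The realizations below are nominal before $t_0$, and afterwards they are fixed in advance from $x(t_0)$. By causality, the state at $t_0$ is unchanged. All later estimates hold for every input $u_1$.

A \emph{reference} is a family $(\xi_i(t),r_i(t))_{i\ge2}$, with $\xi_i$ absolutely continuous, $r_i$ measurable and $r_1=0$, such that
\begin{equation}\label{eq:ref}
0\le\xi_i\le n,\qquad g(\xi_i)\le r_i\le\min\{\kappa g(\xi_i),c\},\qquad \dot\xi_i\le r_{i-1}-r_i .
\end{equation}

\begin{lem}\label{lem:ref}
Let $(\xi,r)$ be a reference, and suppose that $\xi_i\le x_i\le n$ for $2\le i\le\ell$ at its initial time. These inequalities persist under the realization $q_1=g$ and $q_i(t,x)=[r_i(t)]_{g(x)}^{\kappa g(x)}$ for $i\ge2$.
\end{lem}
\begin{proof}
All outflows are at most $c$, and $q_i(t,n)=c$. Hence $x_i\le n$ for $i\ge2$. On $[0,n]$, the function $q_i(t,\cdot)$ is nondecreasing, and $q_i(t,\xi_i)=r_i$. If the inflow of region $i$ is at least $r_{i-1}$, scalar comparison gives $x_i\ge\xi_i$, so its outflow is at least $r_i$. Use induction on $i$.
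\end{proof}

References will be built as follows. Choose a target region $j_0$, rates $a_i(t)\in[\mu,\nu]$, an integer $R\ge1$, and $\zeta(0)\ge0$ supported on $\{2,\dots,j_0\}$. Let $\zeta(t)$ solve the linear chain on these regions with no input, and set it to zero elsewhere. Put $P_k=\Pb(\Pi_R=k)$.

In the \emph{first stage}, start from $\xi=\zeta(0)$ and run the infinite chain with $r=\mu\xi$ for a time $R/\mu$. This does not increase $\max_i\xi_i$, and it ends at $P*\zeta(0)$. In the \emph{second stage}, restart the clock and put
\begin{equation}\label{eq:conv}
\xi(t)=P*\zeta(t),\qquad r(t)=P*\big(a(t)\zeta(t)\big).
\end{equation}
In both stages, $\mu\xi_i\le r_i\le\nu\xi_i$ and $\dot\xi_i\le r_{i-1}-r_i$. The remaining conditions in \eqref{eq:ref} are checked in each application.

\subsection{Compressing a platoon}

An \emph{$(f,K)$-platoon} is a block of $K$ consecutive regions of index at least 2 with $g(x_i)\ge f$, at a time when no region $i\ge2$ is congested. To \emph{release it with $Q$} means to use the outflow function $Q$ in the block and $g$ elsewhere.

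\begin{lem}\label{lem:platoon}
Consider an $(f,K)$-platoon, and put $T=K/(8\kappa L)$. Assume that the corridor contains the regions mentioned below.
\begin{enumerate}[(i)]
\item Let $F=\min\{\kappa f,c\}-\kappa ce^{-K}>0$. Release with $\min\{\kappa g,c\}$ produces, after time $T$, an $(f',K')$-platoon in the next $K'$ regions, with $f'=F-K'n/T$. For triangular $g$, one may take $f'=F\,\Pb(\Pi_{LT}\ge K')$.
\item Let $\kappa f-\kappa ce^{-K}\ge c+\gamma$ with $\gamma>0$. Release with $\kappa g$ causes gridlock in the next region if $T\ge x^J/\gamma$. For triangular $g$, it suffices that $T\ge(x^J/c)\ln(1+c/\gamma)$.
\end{enumerate}
\end{lem}
\begin{proof}
In both cases the block stays uncongested, because its inflows are at most $Q(n)$. In case (i), all flows are at most $c$, so every region $i\ge2$ stays uncongested.

Number the block from $1$ to $K$, and measure time from the release. Put $d_j=(h(f)-x_j)_+$ and $e_j=(Q(h(f))-Q(x_j))_+$, with $e_0=\kappa c$. Then $d_j(0)=0$, $\dot d_j\le e_{j-1}$ and $e_j\le\kappa Ld_j$. For $t\le T$, it follows that
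\[
e_K(t)\le\kappa c\,\frac{(\kappa Lt)^K}{K!}\le\kappa c\,(e/8)^K\le\kappa ce^{-K}.
\]
The block therefore discharges at least $Q(h(f))-\kappa ce^{-K}$ throughout $[0,T]$.

(i) The next $K'$ regions dominate the nominal chain $\tilde x$ that starts empty and has constant inflow $F$. This chain is cooperative and starts with nonnegative derivative, so it is nondecreasing in time. Hence $F\ge g(\tilde x_1)\ge\dots\ge g(\tilde x_{K'})$. Conservation of vehicles gives $T\big(F-g(\tilde x_{K'}(T))\big)\le K'n$. For triangular $g$ the chain is linear, and $g(\tilde x_{K'}(T))=F\,\Pb(\Pi_{LT}\ge K')$.

(ii) The next region reaches $x^J$ within time $\int_0^{x^J}dx/(c+\gamma-g(x))$. This is at most $x^J/\gamma$, and equals $(x^J/c)\ln(1+c/\gamma)$ for triangular $g$.
\end{proof}

\subsection{General concave diagrams}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
By concavity, $g$ has slope at least $c/(2n)$ on $[0,h(c/2)]$. Corollary~\ref{cor}, with $H=2Ln/c$ and $\varrho\le1/2$, gives the lower bound.

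Call $f\in(0,c]$ \emph{fatal} if there are integers $K,D$ such that every $(f,K)$-platoon followed by $D$ regions can be driven to gridlock. By Lemma~\ref{lem:platoon}(ii), every $f>c/\kappa$ is fatal. If $f\le c/\kappa$ and $\sqrt\kappa f$ is fatal, then Lemma~\ref{lem:platoon}(i) with $K$ large shows that $f$ is fatal. So every $f$ is fatal.

For the rest of this proof, define $\mu$, $\nu$ and $V_k$ with $\sqrt\kappa$ in place of $\kappa$. Choose the time unit so that $g'(0)=\mu$. Fix $\varepsilon>0$ such that $\nu\varepsilon\le c$ and $\nu x\le\kappa g(x)$ on $[0,\varepsilon]$. Since $g(x)\le\mu x$, we have $\varepsilon<n$, and the two-stage construction is a reference as long as $\xi\le\varepsilon$. Put $\eta=(1-\mu)^2/2$, and take $K,D$ for the fatal level $f=g(\eta\varepsilon/5)$. None of these constants depends on $\ell$.

Let $N=\lfloor\ell/2\rfloor$ and $j_0=N+2$, with $\ell$ so large that $j_0+K^2+K+D\le\ell$. Let $I$ consist of the regions $j_0-k$ with $(1+\mu)N/2\le k\le N$, so that $|I|\ge(1-\mu)N/2$. For these $k$, Lemma~\ref{lem:V}(ii) and Markov's inequality give
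\[
V_k(N)\ge(1-\mu)\,\Pb(\Pi_{\mu N}\le k)\ge\eta .
\]

Suppose that a scheme sustains $\lambda>cK/|I|$. Lemma~\ref{lem:wait} gives a time $t_0$ with $\sum_{i\in I}g(x_i(t_0))>cK$. Choose $\zeta(0)$ supported on $I$, with total mass $\varepsilon K$ and
\[
0\le\zeta_i(0)\le\varepsilon g(x_i(t_0))/c\le\min\{\varepsilon,x_i(t_0)\}.
\]
Use $R=K^2$ and the focusing rates for $j_0$ and the horizon $N$. By Stirling's bounds, $P_k\le1/K$ for all $k$, and $P_k\ge1/(5K)$ for $K^2\le k<K^2+K$. The first bound keeps $\xi\le\varepsilon$, so Lemma~\ref{lem:ref} applies.

Equality in \eqref{eq:dual} gives $\zeta_{j_0}(N)\ge\eta\varepsilon K$. The second bound on $P$ then gives $\xi_i(N)\ge\eta\varepsilon/5$ on the $K$ regions starting at $j_0+K^2$. These regions form an $(f,K)$-platoon followed by $D$ regions. Some realization therefore causes gridlock, a contradiction. Hence $\varrho^J(\ell)\le K/|I|=O(1/\ell)$. For the remaining values of $\ell$, use $\varrho^J\le1$.
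\end{proof}

\subsection{Triangular diagrams}

From now on, $\mu$, $\nu$ and $V_k$ refer to $\kappa$ again, and the time unit makes the free-flow slope equal to $\mu$. Theorem~\ref{thm:tri} gives $\varrho^J\ge\varrho^C\ge1/\Gamma(\ell)$. Put $S(s)=\sum_{k\ge0}V_k(s)$.

\begin{lem}\label{lem:S}
The function $S$ is nondecreasing, and the following hold.
\begin{enumerate}[(i)]
\item If $m\ge1$ is an integer, $0<\alpha<1$ and $s=\alpha m/\nu$, then
\[
S(s)\ge\alpha\Gamma(m+1),\qquad \sum_{k>m}V_k(s)\le me^{-m(1-\alpha)^2/2}.
\]
\item If $\delta\to0$ and $\delta^2s\to0$, then $S(s)\to1$.
\item As $\delta\to0$, $\Gamma(\ell)/\Lambda(\delta\sqrt\ell)\to1$ uniformly in the integer $\ell\ge1$.
\end{enumerate}
\end{lem}
\begin{proof}
The functions $\Pb(\Pi_{\nu s}\ge k)$ form a supersolution of \eqref{eq:V}, so they dominate $V_k(s)$. Summing \eqref{eq:V} gives $\dot S=(\ln\kappa)V_k(s)$ for $k<s<k+1$. On this interval, $M_{k+1}\le V_k(s)\le M_k$ by Lemma~\ref{lem:V}(i).

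(i) Since $M_k$ is nonincreasing, $s<m$ and $(\ln\kappa)/\nu=1-1/\kappa$,
\[
S(s)\ge1+\frac{s\ln\kappa}m\sum_{k=1}^mM_k=1+\alpha\big(\Gamma(m+1)-1\big).
\]
Summing \eqref{eq:V} over $k>m$ gives $\sum_{k>m}V_k(s)=\nu\int_0^sV_m\le m\,\Pb(\Pi_{\alpha m}\ge m)$. Apply the Chernoff bound.

(ii) We have $M_k\le1-\mu+k^{-1/2}$ for $k\ge1$, and $1-\mu=\delta+O(\delta^2)$. Hence $S(s)-1=O(\delta+\delta\sqrt s+\delta^2s)$.

(iii) Put $\bar M(r)=\E(\delta+Z/\sqrt r)_+$. This function is decreasing and is at least $\max\{\delta,(2\pi r)^{-1/2}\}$. Differentiation shows that
\[
\Lambda(\delta\sqrt\ell)=1+2\delta\int_0^\ell\bar M(r)\,dr .
\]
As $k\mu\to\infty$, the variable $Y=(k\mu-\Pi_{k\mu})/\sqrt{k\mu}$ tends to $Z$ in law and has variance one. Therefore $\E(t+Y)_+-\E(t+Z)_+\to0$ uniformly in $t$. Since $M_k=\E(1-\mu+\sqrt{\mu/k}\,Y)_+$, the ratio $M_k/\bar M(k)$ tends to one as $k\to\infty$ and $\delta\to0$ jointly.

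Any fixed number of terms contributes $O(\delta)$ to $\Gamma$. The sum $\sum_{k=1}^{\ell-1}\bar M(k)$ differs from $\int_0^\ell\bar M$ by at most $\int_0^1\bar M=O(1)$. The claim follows from $1-1/\kappa=2\delta/(1+\delta)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
Let a scheme sustain $\lambda$ without congestion. For large $\ell$, put $m=\ell-1$, $\alpha=1-\sqrt{3\ln m/m}$ and $s=\alpha m/\nu$. Suppose that $\lambda\sum_{k\le m}V_k(s)>c$. Apply Lemma~\ref{lem:wait} with $\beta_i=V_{\ell-i}(s)$ and $A=c$.

After $t_0$, use $q_i=(a_i/\mu)g$, with the focusing rates for region $\ell$ and the horizon $s$. No region is congested, so the dynamics are linear. Equality in \eqref{eq:dual} gives $\mu x_\ell(t_0+s)>c$, a contradiction. By Lemma~\ref{lem:S}(i),
\[
1/\varrho^C(\ell)\ge\sum_{k\le m}V_k(s)\ge(\alpha-m^{-1/2})\,\Gamma(\ell).
\]
This proves the claim for $\ell$ above an absolute constant. For smaller $\ell$, use $\Gamma(\ell)\varrho^C(\ell)\le\ell$.
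\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(iii)]
By Lemma~\ref{lem:S}(iii), it suffices to prove $\limsup\Gamma(\ell)\varrho^J(\ell)\le1$ along every sequence of pairs $(\delta,\ell)$ with $\delta\to0$. If $\delta^2\ell\to0$, then $\Gamma(\ell)\to1$ and this follows from $\varrho^J\le1$. Passing to subsequences, assume that $\delta^2\ell$ is bounded away from zero. Fix $\alpha\in(0,1)$ and put
\[
m=\lfloor\alpha\ell\rfloor,\quad j_0=m+2,\quad s=\alpha m/\nu,\quad
R=\lceil\delta^{-7/4}\rceil,\quad T_0=R/\mu,\quad K=\lceil\delta^{-1/10}\rceil .
\]
For small $\delta$, we have $T_0<s$ and $j_0+R+K+1\le\ell$.

\emph{Step 1: gathering.} In \eqref{eq:conv}, use the focusing rates for $j_0$ and the horizon $s$, on the interval $[0,s-T_0]$. By linearity,
\[
\xi_{j_0}(s-T_0)=\sum_{i=2}^{j_0}\beta_i\zeta_i(0),
\]
where the weights $\beta_i\ge0$ do not depend on $\zeta(0)$. To estimate their sum, take $\zeta_i(0)=1$ for $2\le i\le j_0$. Equality in \eqref{eq:dual} gives
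\[
\sum_kV_k(T_0)\,\zeta_{j_0-k}(s-T_0)=\sum_{k\le m}V_k(s).
\]
The inequality in \eqref{eq:dual} gives $\zeta_i(t)\le S(s)$ for all $i$. Applied to constant rates $\mu$, it also gives $P_k\le V_k(T_0)$. Replacing $V_k(T_0)$ by $P_k$ thus lowers the left side by at most $(S(T_0)-1)S(s)$. Lemma~\ref{lem:S}(i),(ii) and the concavity of $\Gamma$ now yield
\begin{equation}\label{eq:beta}
\sum_i\beta_i\ge\big(2-S(T_0)\big)S(s)-o(1)\ge\big(\alpha^2-o(1)\big)\Gamma(\ell).
\end{equation}

Suppose that a scheme sustains $\lambda>c/\sum_i\beta_i$. Lemma~\ref{lem:wait} gives $t_0$ with $\sum_i\beta_ix_i(t_0)>n$. Take $\zeta_i(0)=x_i(t_0)$ for $2\le i\le j_0$. Stop the second stage at the first time, possibly zero, at which $A:=\max_i\xi_i\ge n/\kappa$. This happens by time $s-T_0$. In the first stage $r=\mu\xi\le c$, and in the second $r\le\nu\xi\le c$ before the stop. Hence \eqref{eq:ref} holds, and Lemma~\ref{lem:ref} applies.

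\emph{Step 2: the peak is flat.} Consider the profile at the stopping time. Since $P_k$ is nonincreasing for $k\ge R$, the maximum $A$ is attained at some $i^*\le j_0+R$. Also $\max_i\zeta_i\le A/P_R\le3\sqrt R\,A$. For $k\ge0$,
\[
P_k-2P_{k-1}+P_{k-2}=P_k\,\frac{(k-R)^2-k}{R^2}.
\]
For large $R$ and $|k-R|\le R^{3/5}$, this is at most $R^{-4/5}P_k$ in absolute value. The absolute values for all other $k$ sum to $o(R^{-2})$, by the Chernoff bound. Every second difference of $\xi=P*\zeta$ is therefore at most $2R^{-4/5}A$ in absolute value.

The first differences change sign at $i^*$. It follows that
\[
\xi_{i^*-j}\ge A\big(1-2R^{-4/5}K^2\big)=A\big(1-O(\delta^{6/5})\big),\qquad 0\le j<K .
\]
These values are positive, so their indices are at least 2. The corridor thus contains an $(f,K)$-platoon with $f=(1-o(\delta))\,c/\kappa$.

\emph{Step 3: gridlock.} Apply Lemma~\ref{lem:platoon}(i) with $K'=\lfloor K/20\rfloor$. Here $LT=K/(8\kappa)$, so $\Pb(\Pi_{LT}<K')$ is exponentially small in $K$, and hence $o(\delta)$. The result is an $(f',K')$-platoon with $f'=(1-o(\delta))\,c$.

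Since $\kappa\ge1+2\delta$, Lemma~\ref{lem:platoon}(ii) applies to this platoon with $\gamma=\delta c$. The available time $K'/(8\nu)$ has order $\delta^{-1/10}$. The time needed is $x^J(\mu n)^{-1}\ln(1+1/\delta)$, and $x^J/n$ is fixed. For small $\delta$ gridlock occurs, a contradiction.

Thus $\varrho^J(\ell)\le1/\sum_i\beta_i$, and \eqref{eq:beta} gives $\limsup\Gamma(\ell)\varrho^J(\ell)\le\alpha^{-2}$. Let $\alpha\to1$.
\end{proof}

\end{document}
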